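# Extreme Values of a Binary Similarity Measure on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a classification rule has been fitted to a data set $A\subseteq\{0,1\}^n$, and we trust it on a new vector $\mathbf x$ only if every pattern shown by $\mathbf x$ on $k$ coordinates already occurs in $A$. The largest such $k$ is the similarity of $\mathbf x$ to $A$. Veal estimated the similarity of one given vector to a random set of constant density. But how similar is the most similar of *all* the vectors outside $A$? We find the sharp threshold for this maximum at every density from $(\ln n)^{\omega(1)}2^{-n}$ up to any constant below $1/2$. We also find the limit laws for a given vector and for the least similar vector. In particular, if a random set has expected size between $(\ln n)^{\omega(1)}$ and $2^{0.77n}$, then with high probability the similarity takes at most two consecutive values on its entire complement.

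## 1 Introduction

This paper concerns the similarity measure of Anthony and Hammer [AH06]. If a vector records which of $n$ symptoms a patient has, the measure asks how many symptoms must be examined together before the patient looks unlike everyone on file. Write $\mathbf x|_I$ for the restriction of $\mathbf x$ to the coordinates in $I\subseteq[n]$.

**Definition 1.1** *The* similarity *$s(\mathbf x,A)$ is the largest $k\le n$ such that for each $I$ of size $k$ some $\mathbf y\in A$ has $\mathbf y|_I=\mathbf x|_I$, with $s(\mathbf x,\emptyset)=0$. The* pervasiveness *and* extent *of $A$ are*
$$P(A)=\min_{\mathbf x}s(\mathbf x,A),\qquad e(A)=\max_{\mathbf x\notin A}s(\mathbf x,A).$$

Throughout, $A$ contains each vector independently with probability $p=p(n)\in(0,1)$. We write 'whp' for 'with probability tending to 1 as $n\to\infty$'.

Our starting point is the main asymptotic result of Veal [Vea05, Theorem 4.1], which estimates the similarity of one fixed vector when $p$ is constant. His Theorem 4.2 does the same for $P(A)$. Both quantities have been studied under other names.

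- The number $s(\mathbf 0,A)+1$ is the hitting number of a random set system. Deering, Godbole, Jamieson and Petito [DGJP12] prove its sharp concentration for various $p$.
- For constant $p$, two-point concentration of $s(\mathbf 0,A)$ follows from the work of Farber and Mead on random simplicial complexes [FM20, Proposition 5.1].
- The condition $P(A)\ge k$ says that $A$ is a covering array of strength $k$. Random arrays of fixed strength are treated in [GSS96, GPZ13].

None of these results determines the extent, and we know of no earlier result that does. Our main result, Theorem 4.2, finds its threshold, and so passes from one vector to all vectors at once. When $k$ and $n-k$ both grow faster than $\ln\ln n$, it says that a vector outside $A$ with similarity at least $k$ first appears when
$$\binom nk(1-p)^{2^{n-k}-1}\sim n\ln2+\frac{n\ln n}{k}.$$
At higher densities, including every constant $p<1/2$, the number $\ln 2$ is replaced by an explicit maximum in one variable.

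Note that $e(A)<k$ exactly when $A$ is the solution set of a $k$-CNF formula. So this is also the threshold for random instances of the inverse satisfiability problem of Kavvadias and Sideri [KS98].

Section 2 explains what the results mean for classification. Section 3 contains the tail estimates we need, and section 4 proves the limit theorems.

## 2 Classification accuracy and similarity

Suppose a hypothesis with a $k_h$-term $l_h$-DNF agrees on $A$ with a concept having a $k_c$-term $l_c$-DNF, and put $k=\max\{k_h+l_c,k_c+l_h\}$. Veal [Vea05, Theorem 2.5] proves that the two then agree at every $\mathbf x$ with $s(\mathbf x,A)\ge k$. (For experiments on similarity and accuracy, see [SSAH09].) Call a vector outside $A$ *certified* if it meets this condition. We can now say how much random data is needed to certify some vector, a given vector, or every vector.

Put $t=2^{n-k}\ln\frac1{1-p}$. For small $p$, the expected size of $A$ is asymptotic to $2^kt$.

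**Theorem 2.1** *Suppose $\min\{k,n-k\}/\ln\ln n\to\infty$, and fix a real number $z$.*

1. *If $t=\ln\binom{n-1}{k-1}-\ln\ln(n2^k)+z$, the probability that some vector is certified tends to 0 for $z<0$ and to 1 for $z>0$.*
2. *If $t=\ln\binom nk+z$, the probability that a given vector is certified tends to $\exp(-e^{-z})$.*
3. *If $t=\ln\binom nk+k\ln2+z$, the probability that every vector outside $A$ is certified tends to $\exp(-e^{-z})$.*

The proof is in section 4. For $k=o(n)$ the three values of $t$ are asymptotically equal. The guarantee then goes from certifying nothing to certifying everything while the training set grows by a factor of only $1+o(1)$.

## 3 Combinatorial results

For $1\le k\le n-1$ we use the notation
$$d=n-k,\qquad N=\binom nk,\qquad q=1-p=e^{-\lambda},\qquad t=\lambda2^d,$$
$$\mu=Nq^{2^d-1},\qquad L=\ln(n2^k),\qquad \mu_0=\frac nkL.$$

A *cube* will always mean a set of $2^d$ vectors obtained by fixing $k$ coordinates. Say that $\mathbf x$ is *covered* if each of the $N$ cubes through $\mathbf x$ meets $A\setminus\{\mathbf x\}$. The expected number of these cubes that fail to do so is $\mu$. We have $e(A)\ge k$ if and only if some $\mathbf x\notin A$ is covered, and $P(A)\ge k$ if and only if $A$ meets all $2^kN$ cubes.

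Besides the Chernoff bounds, we use three standard facts about independent bits.

* *Harris's inequality* [JLR00, Section 2.2]. Two increasing events are positively correlated, and an increasing and a decreasing event are negatively correlated.
* *Janson's inequality* [JLR00, Theorem 2.18]. Let $X$ count the sets in a given family that miss $A$. Then $\mathbb P(X=0)\le\exp(-(\mathbb EX)^2/\bar\Delta)$. Here $\bar\Delta$ sums the probability that both sets miss $A$ over all ordered pairs of equal or intersecting sets.
* *Poisson approximation* [BHJ92, Chapter 2]. If $X=\sum X_i$ is a sum of indicators of decreasing events, then $|\mathbb P(X=0)-e^{-\mathbb EX}|\le\sum_i(\mathbb EX_i)^2+\sum_{i\ne j}\operatorname{Cov}(X_i,X_j)$.

Also, for any event $G$ of positive probability and any random variable $Z$, Jensen's inequality gives
$$\mathbb E(Z\mid G)\le\ln\mathbb Ee^Z-\ln\mathbb P(G).\tag{1}$$

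To bound the extent we need tail probabilities of order $2^{-n}$. Janson's inequality does not supply them when $d>n/2$, because any two cubes through $\mathbf x$ then share further vectors. Bohman, Warnke and Zhu [BWZ24] overcome a similar obstacle in another problem by a different argument. Our substitutes follow the conditioning scheme of Boppana and Spencer [BS89] and use (1) to control the conditioned measure. Entropy bounds and Harris's inequality are also used together by Kozma and Samotij [KS23].

**Lemma 3.1** *Let $B_1,\dots,B_b$ be sets of vectors with $\mathbb E|A\cap B_i|\le t$ and $\pi_i=\mathbb P(A\cap B_i=\emptyset)\le1/2$. Put $\sigma=\sum\pi_i$, and let $q_{ij}$ be the probability that $A$ misses $B_j\setminus B_i$. Suppose that for each $i$ the indices $j\neq i$ can be divided into 'close' and 'distant' ones so that*
$$\sum_{j\text{ close}}q_{ij}\le\alpha,\qquad\sum_{j\text{ distant},\ \mathbf y\in B_j}q_{ij}\le w\quad\text{for all }\mathbf y\in B_i.$$
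*Then $A$ meets every $B_i$ with probability at most $\exp\big(-\sigma(1-\alpha-2w(\sigma+t))\big)$.*

**Proof of 3.1:** Fix $i$. Let $G$ be the event that $A$ meets $B_1,\dots,B_{i-1}$, and let $\mathbb Q=\mathbb P(\cdot\mid G)$. Harris's inequality gives $\mathbb P(G)\ge e^{-2\sigma}$, so by (1),
$$\mathbb E_{\mathbb Q}|A\cap B_i|\le(e-1)t+2\sigma\le 2(\sigma+t).$$

Let $F$ be the event that $A$ misses $B_j\setminus B_i$ for some $j<i$. Conditioned on missing $B_i$, the set $A$ has the distribution of $A\setminus B_i$. Hence $\mathbb P(G\mid A\cap B_i=\emptyset)=\mathbb P(G)(1-\mathbb Q(F))$, and therefore
$$\mathbb Q(A\cap B_i=\emptyset)=\pi_i(1-\mathbb Q(F)).$$

Now condition on $A\cap B_i$. Under $\mathbb Q$, an index $j$ can cause $F$ only if $B_j$ contains a point of $A\cap B_i$. By Harris's inequality it then does so with probability at most $q_{ij}$. Thus $\mathbb Q(F)\le\alpha+2w(\sigma+t)$. Multiplying the resulting bounds on $\mathbb Q(A\cap B_i\ne\emptyset)$ over $i$ proves the lemma. □

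**Definition 3.2** *The parameters are* critical *if $k/\ln\ln n\to\infty$, $d>\ln^3n$ and $\mu=\Theta(\mu_0)$.*

For critical parameters put $T=k\ln n$ and $R=10(n/k)\ln T$. We have $\ln N/(\ln n\ln\ln n)\to\infty$, $\ln\mu=O(\ln n)$ and $\lambda=O(n2^{-d})$. It follows that
$$t\sim\ln N,\qquad t,L\le T=e^{o(k)},\qquad\ln n\ln t=o(t),\qquad Ne^{-t}\sim\mu.\tag{2}$$
Also $R=o(n)$, and $R=O(\ln n)$ if $k=\Omega(n)$. So $R\le d/4$ for large $n$.

The *outer part* of a cube through $\mathbf x$ consists of its vectors at Hamming distance more than $R$ from $\mathbf x$. It omits at most a fraction $e^{-d/8}$ of the cube.

**Lemma 3.3** *For critical parameters, let $B_1,\dots,B_b$ be outer parts of distinct cubes, not necessarily taken relative to the same vector. Suppose $be^{-t}\le2T$, and no vector lies in more than $T^{-5}e^t$ of the $B_i$. Then, uniformly, $A$ meets every $B_i$ with probability $(1+o(1))\exp(-be^{-t})$.*

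**Proof of 3.3:** We have $\pi_i=e^{-t}(1+O(te^{-d/8}))$, so $\sigma=be^{-t}+o(1)$. Harris's inequality gives the lower bound.

The number of cubes meeting a given cube in exactly $2^{d-j}$ vectors is
$$2^j\binom kj\binom dj\le(n^2/2)^j.\tag{3}$$
Call these cubes close if $1\le j\le\log_2t$, and call all others distant. By (2) we may take
$$\alpha=n^{2\log_2t}e^{-t/2+o(1)}=n^{-\omega(1)}.$$
Distant pairs have $q_{ij}\le e^{-t+1+o(1)}$, so we may take $w=3T^{-5}$. Then $\sigma(\alpha+2w(\sigma+t))=o(1)$, and Lemma 3.1 gives the upper bound. □

For small $k$, as with data sets of polynomial size, we must handle families for which $be^{-t}$ is far larger than $T$. For these we alter individual entries instead of deleting whole vectors.

**Lemma 3.4** *Let the parameters be critical with $k=o(n)$, and let $\Gamma\subseteq[n]$ have size $\lfloor n/20\rfloor$. Consider a binary matrix with $n$ columns, whose entries in the columns $\Gamma$ are fixed and whose other entries are independent fair bits. Let $S_J$ be the set of rows with a 1 in every column of $J$. Assume that each row has at least $n/130$ zeros in $\Gamma$, and that*
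$$\mathbb E|S_J|=(t+o(1))2^{k-|J|}\quad\text{uniformly for }|J\cap\Gamma|\le k/5.\tag{4}$$
*Call a $k$-set $I$* admissible *if $|I\cap\Gamma|\le k/10$. Then, uniformly over families $\mathcal F$ of $uN$ admissible sets with $u\ge1/n$,*
$$\mathbb P(S_I\ne\emptyset\text{ for all }I\in\mathcal F)\le\exp(-(1-o(1))u\mu).$$

**Proof of 3.4:** Here $t\sim k\ln(n/k)$, so $k+\ln n=o(t)$. Each $|S_J|$ is binomial, and $\mathbb P(S_I=\emptyset)=e^{-t+o(1)}$ for admissible $I$.

*Step 1: regular sets.* Fix an admissible $I$. An admissible $J\ne I$ is *close* if $|J\setminus(I\cup\Gamma)|\le k/10$, and *distant* otherwise. Let $\phi_J$ be the probability that $S_J\subseteq S_I$, conditional on the columns in $I$. Call $I$ *regular* if
$$|S_I|\le2t,\qquad\sum_{J\text{ close}}\phi_J\le\frac1t,\qquad\phi_J\le2e^{-t}\ \text{ for all distant }J.$$
This event depends only on the columns in $I$. We claim that it fails with probability at most $e^{-t/5}$.

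The first condition fails with probability at most $e^{-t/4}$, by Chernoff's bound.

A close $J$ has $|J\setminus I|\le k/5$, so there are at most $2^k(5en/k)^{k/5}=e^{(1/5+o(1))t}$ of them. Choosing $i\in I\setminus J$, we get from (4) that
$$\mathbb E\phi_J\le\exp\big(-\mathbb E|S_J\setminus S_{J\cup\{i\}}|\big)=e^{-t/2+o(1)}.$$
By Markov's inequality, the second condition fails with probability at most $e^{-t/4}$.

For distant $J$ put $K=J\cap(I\cup\Gamma)$ and $j=|J\setminus K|>k/10$. Then $\phi_J=(1-2^{-j})^{|S_K\setminus S_I|}$. This is at most $2e^{-t}$ if $|S_I|\le2t$ and $|S_K|\ge(t-\frac12)2^j$. By (4) and Chernoff's bound, the last inequality fails for some $J$ with probability at most $\exp(T-2^{k/10}/(9t))\le e^{-t}$. This proves the claim.

*Step 2: most sets stay regular under conditioning.* Let $\mathcal F'\subseteq\mathcal F$, let $G$ be the event that $S_J\ne\emptyset$ for all $J\in\mathcal F'$, and let $\mathbb Q=\mathbb P(\cdot\mid G)$. Harris's inequality gives $\mathbb P(G)\ge e^{-2u\mu}$.

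We average over disjoint blocks, as in Hoeffding's treatment of $U$-statistics [Hoe63]. Take $b=\lfloor n/k\rfloor$ disjoint $k$-sets, and let $Z$ count those that are admissible but irregular. Independence gives $\mathbb Ee^{tZ/10}\le\exp(be^{-t/10})$. Apply (1) to $tZ/10$ and average over all choices of the $b$ sets. Since $\mu/b=O(k+\ln n)=o(t)$ and $e^{-t/10}=n^{-\omega(1)}$, we obtain
$$\frac1N\sum_{I\text{ admissible}}\mathbb Q(I\text{ irregular})\le\frac{10}t\Big(\frac{2u\mu}b+e^{-t/10}\Big)\le\eta^2u,$$
where $\eta\to0$ does not depend on $\mathcal F$ or $\mathcal F'$. So if $|\mathcal F\setminus\mathcal F'|>\eta|\mathcal F|$, some $I\in\mathcal F\setminus\mathcal F'$ has $\mathbb Q(I\text{ irregular})\le\eta$.

*Step 3: emptying $S_I$.* Take such an $I$. Independently in each row of $S_I$, replace the entries in $I\setminus\Gamma$ by a uniformly random pattern other than all ones. The new matrix has the distribution $\mathbb P(\cdot\mid S_I=\emptyset)$. The change can destroy $G$ only on the event $F$ that some admissible $J\ne I$ with $J\cap I\ne\emptyset$ satisfies $\emptyset\ne S_J\subseteq S_I$. As in Lemma 3.1, it follows that
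$$\mathbb Q(S_I=\emptyset)\ge\mathbb P(S_I=\emptyset)(1-\mathbb Q(F)).$$

Condition on the columns in $I$ and on the complete rows in $S_I$. Under $\mathbb P$ the remaining random entries are independent, $G$ is increasing in them, and $\{S_J\subseteq S_I\}$ is decreasing. So the latter event has conditional $\mathbb Q$-probability at most $\phi_J$.

Suppose $I$ is regular. The close sets then contribute at most $1/t$ to the probability of $F$. A distant set causing $F$ must contain an element of $I$ and lie within the ones of some row of $S_I$. Each row has at least $n/130$ zeros, so there are at most $2tk\binom{n-1}{k-1}e^{-(k-1)/130}$ candidates. As $\binom{n-1}{k-1}e^{-t}=O(L)$, we get from (2) that
$$\mathbb Q(F)\le\eta+1/t+O(T^3e^{-k/130})=o(1).$$

Hence $\mathbb Q(S_I=\emptyset)\ge(1-o(1))e^{-t}$. Starting from $\mathcal F'=\emptyset$, we can add such a set $I$ to $\mathcal F'$ at least $(1-\eta)uN$ times. Multiplying the conditional probabilities proves the lemma. □

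At high densities, the proportion $\beta$ of the neighbours of a vector that lie in $A$ becomes important. Define
$$g(\beta)=\ln2-\beta\ln\frac\beta p-(1-\beta)\ln\frac{1-\beta}q,\qquad M(p,d)=\max_{0\le\beta<1}\ g(\beta)\Big(\frac q{1-\beta}\Big)^d.\tag{5}$$
By the usual bounds on binomial probabilities, the expected number of vectors with exactly $\ell$ neighbours in $A$ lies between $e^{ng(\ell/n)}/(n+1)$ and $e^{ng(\ell/n)}$. We write $H$ for the binary entropy function, in bits.

**Lemma 3.5** *Let $p\le p_0<1/2$. There is $c_0=c_0(p_0)\in(0,1)$ such that the following hold for large $n$.*

1. *If $g(\beta)\ge-n^{-1/2}$ then $\beta\le1-c_0$. The maximum in (5) is at least $\ln2$, and is attained at some $\beta\ge p$ with $g(\beta)\ge c_0/(3d)$.*
2. *Suppose $\mu\ge1$. If $g(\beta)\ge-n^{-1/2}$ then $(1-\beta)^{-d}\le(\ln n)^{O(1)}$, and so $M\le(\ln n)^{O(1)}$. If also $d/\ln\ln n\to\infty$, then $M\to\ln2$.*

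**Proof of 3.5:** Put $\Lambda=\ln(1/p)\ge\ln(1/p_0)>\ln2$. Then
$$g(\beta)\le(1+H(\beta))\ln2-\beta\Lambda.\tag{6}$$
So $g(\beta)\ge-n^{-1/2}$ implies both $\beta\le1-c_0$ and $\beta\Lambda\le2$.

The function maximised in (5) equals $\ln2$ at $p$, is smaller to the left of $p$, and is negative near 1. It therefore has an interior maximum $\beta\ge p$. There its derivative vanishes, and concavity of $g$ gives
$$d\,g(\beta)=-(1-\beta)g'(\beta)\ge c_0(\ln2-g(\beta)).$$
This proves part 1.

If $\mu\ge1$ then $p2^{d-1}\le d\ln n$, so $\Lambda\ge d\ln2-\ln(2d\ln n)$. Hence $d/\Lambda=O(\ln\ln n)$. For the values of $\beta$ in question this gives $d\beta=O(\ln\ln n)$, and the bound on $(1-\beta)^{-d}$ follows.

If also $d/\ln\ln n\to\infty$, then $d\ln2\le(1+o(1))\Lambda$ and $\beta=o(1)$. Put $u=\beta\Lambda/\ln2\le3$. At the maximum, (6) gives $M\le(1-u)e^u\ln2+o(1)\le\ln2+o(1)$. □

## 4 Asymptotic results

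We first find the limit laws for the two quantities treated in [Vea05]. This needs only Poisson approximation.

**Theorem 4.1** *Suppose $p2^n\ge\ln^3n$. For any $\mathbf x$ and any $k=k(n)$ with $1\le k\le n-1$,*
$$\mathbb P\big(s(\mathbf x,A)\ge k\mid\mathbf x\notin A\big)=e^{-\mu}+o(1),\qquad\mathbb P(P(A)\ge k)=\exp(-2^kNe^{-t})+o(1).$$

**Proof of 4.1:** For the first formula consider the $K=N$ cubes through $\mathbf x$, with $\mathbf x$ removed, and put $\tau=\lambda(2^d-1)$. For the second consider all $K=2^kN$ cubes, and put $\tau=t$. Let $X$ count the members of the family that miss $A$, so that $\mathbb EX=Ke^{-\tau}$.

We may pass to subsequences. If $\mathbb EX\to0$, use Markov's inequality. If $\mathbb EX\to\infty$, raise $p$ until $\mathbb EX$ is an arbitrarily large constant, and use monotonicity. So it suffices to treat $\tau=\ln K+O(1)$.

Let $K_j$ be the number of cubes of the family that meet a given one in $2^{d-j}$ vectors, counting $\mathbf x$. The covariance of such a pair is $e^{-2\tau}(e^{\tau_j}-1)$, where $\tau_j\le\tau2^{-j}$. Since $Ke^{-2\tau}\to0$, it remains to show that
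$$\sum_{j\ge1}\frac{K_j}K(e^{\tau_j}-1)\to0.$$

Suppose $\tau\ge\ln^{3/2}n$. By (3), the terms with $j\le2\log_2\tau$ total $O(n^{4\log_2\tau}e^{-\tau/2})=o(1)$. The other terms total at most $e^{1/\tau}-1=o(1)$.

Suppose instead that $\tau<\ln^{3/2}n$. Then $h=\min\{k,d\}=O(\sqrt{\ln n})$, and $h=k$ for the second family. In both cases $\tau\le h\ln n+O(1)$. Writing $i=h-j$, we have
$$K_j/K\le\binom kj\binom dj\Big/N\le(h^2/n)^i.$$
For $h\ge3$ and $1\le i<h$ we have $h2^{i-h}\le3i/4$. These terms therefore total $O\big(\sum_{i\ge1}(h^2n^{-1/4})^i\big)=o(1)$.

It remains to consider $i=0$ and $h\le2$. If $h=d$, we are in the first family and the term $i=0$ vanishes. There are no other terms when $d=1$, and when $d=2$ the preceding bound holds because $\tau_1=\tau/3$. If $h=k$, then $2^k\tau\ge\frac12\ln^3n$ gives $k2^k=\Omega(\ln^2n)$. So $k\to\infty$, and the term $i=0$ is at most $\exp(\tau2^{-k})-1=o(1)$. □

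For constant $p$, Theorem 4.1 of [Vea05] gives the similarity as $n-d_0$, where $d_0=\lfloor\log_2(y\log_2y)\rfloor$ and $y=\log_{1/q}n$. This needs a small correction. We have $\mu\to\infty$ at $d=d_0$ and $\mu\to0$ at $d=d_0+2$, so the value is whp $n-d_0-1$ or $n-d_0-2$, in agreement with [FM20]. Moreover, no single value works for all $n$. For each large $d$ we can choose $n$ with $\mu=1+o(1)$, and the similarity is then at least $n-d$ with probability tending to $1/e$.

We now come to the main result.

**Theorem 4.2** *Fix $p_0<1/2$ and $0<\epsilon<1$. Suppose $p\le p_0$, $k\le n-2$ and $k/\ln\ln n\to\infty$. With $M$ as in (5), put*
$$\mu=\binom nk(1-p)^{2^{n-k}-1},\qquad\mu^*=n\Big(M(p,n-k)+\frac{\ln n}k\Big).$$

*(a) If $\mu\ge(1+\epsilon)\mu^*$, then whp $e(A)<k$.*

*(b) If $\mu\le(1-\epsilon)\mu^*$, then whp $e(A)\ge k$.*

*If also $(n-k)/\ln\ln n\to\infty$, both statements hold with $\ln2$ in place of $M$.*

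**Proof of 4.2:** Suppose $d/\ln\ln n\to\infty$. By Lemma 3.5, $\mu^*\ge\mu_0$, and $\mu^*\sim\mu_0$ whenever $\mu\ge1$. So in this range the statements with $\mu^*$ and with $\mu_0$ are equivalent, after changing $\epsilon$.

For (a) we show that whp no vector is covered. By passing to subsequences, it suffices to treat the following cases.

**Case 1: $d\le\ln^3n$.** Condition on which neighbours of $\mathbf x$ lie in $A$, and suppose there are $\ell=\beta n$ of them. Exactly $\binom{n-\ell}d$ cubes through $\mathbf x$ avoid these neighbours. Each misses $A\setminus\{\mathbf x\}$ with probability $\pi=q^{2^d-1-d}$. Uniformly for $\beta\le1-c_0/2$, the expected number that do so is
$$\mu^{(\ell)}=\binom{n-\ell}d\pi\sim\mu\Big(\frac{1-\beta}q\Big)^d.\tag{7}$$

*Part (a).* Whp no vector has $g(\beta)<-n^{-1/2}$, so we ignore such $\ell$. For the others, (5), (7) and Lemma 3.5 give
$$\mu^{(\ell)}\ge(1+\epsilon/2)\,ng(\beta),\qquad\mu^{(\ell)}\ge n^{1-o(1)}.$$

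Two of the cubes share an unexposed vector other than $\mathbf x$ only if they have $i\ge2$ free coordinates in common. In Janson's inequality we therefore have
$$\frac{\bar\Delta}{(\mu^{(\ell)})^2}\le\frac1{\mu^{(\ell)}}+\sum_{i=2}^{d-1}\Big(\frac{d^2}{c_0n}\Big)^iq^{-(2^i-1-i)}.$$
The term $i=2$ is $O(d^4/n^2)$. Since $N/\mu\le n^{d-1}$, for $3\le i<d$ we have
$$q^{-(2^i-1)}\le(N/\mu)^{2^{i-d}}\le n^{(d-1)2^{i-d}}\le n^{i/2}.$$
So the sum over $i$ is $o(1/n)$.

The expected number of covered vectors with $\ell$ neighbours in $A$ is thus at most
$$\exp\big(ng(\beta)-(1-o(1))\min\{\mu^{(\ell)},n\}\big)\le\exp(-n^{1-o(1)}),$$
where we also used $g\le\ln2<1$. Summing over $\ell$ proves (a).

*Part (b).* Let $\beta$ be the maximiser from Lemma 3.5, and take $\ell=\lceil\beta n\rceil$. The rounding does not affect (7). Since $\mu^*\sim nM$, we get $\mu^{(\ell)}\le(1-\epsilon/2)ng(\beta)\le n$.

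As $d\ge2$, this forces $\pi=O(1/n)$, and so $\ln(1/p)=O(d)$. Hence $ng(\ell/n)\ge ng(\beta)-O(d)$. Recall that $ng(\beta)=\Omega(n/d)$. By Harris's inequality, a given vector is covered and outside $A$ with probability at least
$$\frac{q\,2^{-n}}{n+1}\exp\big(ng(\ell/n)-(1+o(1))\mu^{(\ell)}\big)\ge2^{-n}e^{\Omega(n/d)}.$$

Choose greedily at least $2^n/(n+1)^{2d}$ vectors at pairwise distance more than $2d$. The corresponding events depend on disjoint balls, so they are independent. Their probabilities have sum tending to infinity, so whp one of them occurs.

**Case 2: part (b) with $d>\ln^3n$.** If $p\ge1/n$ then $2^kNe^{-t}\to0$, and whp $e(A)\ge P(A)\ge k$. So assume that $p<1/n$, and that $\mu\le(1-2\delta)\mu_0$ for a fixed $\delta\in(0,1/2)$.

Write $A=A_1\cup A_2$, with $A_1$ and $A_2$ independent random sets, where the density of $A_1$ is chosen to make its value of $\mu$ equal to $(1-\delta)\mu_0$. Then $A_2$ has density $p_2\ge\delta2^{-d-1}$. The parameters of $A_1$ are critical, and for the rest of this case $t$ refers to $A_1$.

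Let $\mathbf x^i$ be $\mathbf x$ with coordinate $i$ changed. Let $\mathcal C(\mathbf x,i)$ be the family of cubes through $\mathbf x$ that fix coordinate $i$. Call $(\mathbf x,i)$ *good* if $\mathbf x^i\in A_2$ and $A_1$ meets the outer part of every cube in $\mathcal C(\mathbf x,i)$. Every other cube through $\mathbf x$ contains $\mathbf x^i$, so $\mathbf x$ is then covered. Put
$$\nu=\binom{n-1}{k-1}e^{-t}=(1-\delta+o(1))L.$$

A vector at distance more than $R$ from $\mathbf x$ lies in at most a fraction $(1-R/n)^{k-1}\le T^{-9}$ of the cubes in $\mathcal C(\mathbf x,i)$. So Lemma 3.3 applies to one such family, and also to the union of two with common cubes counted once. The number $Z$ of good pairs thus satisfies
$$\mathbb EZ\sim n2^np_2e^{-\nu}=\Omega(e^{L-\nu})\to\infty.$$

For the second moment, consider distinct pairs $(\mathbf x,i)$ and $(\mathbf y,j)$.

* If $\mathbf x^i=\mathbf y^j$, then $\mathbf x$ and $\mathbf y$ differ in coordinate $i$, so the two families are disjoint. These pairs contribute $O(n^22^np_2e^{-2\nu})=O((\mathbb EZ)^2/2^k)$.
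* Other pairs with $\mathbf x$ and $\mathbf y$ within distance $R=o(n)$ are both good with probability $O(p_2^2e^{-\nu})$. They contribute at most $2^{-n+o(n)}e^\nu(\mathbb EZ)^2=o((\mathbb EZ)^2)$.
* For the remaining pairs, at most a fraction $T^{-9}$ of the cubes are common. Both are good with probability $(1+o(1))p_2^2e^{-2\nu}$.

Chebyshev's inequality now gives $Z\ge\mathbb EZ/2$ whp. Whether $(\mathbf x,i)$ is good is independent of whether $\mathbf x\in A$. So the expected number of good pairs with $\mathbf x\in A$ is $p\,\mathbb EZ=o(\mathbb EZ)$, and whp some good pair has $\mathbf x\notin A$.

It remains to prove (a) for $d>\ln^3n$. The existence of a covered vector is an increasing event, so we may raise $p$ until $\mu=(1+\epsilon)\mu_0$. The parameters are then critical, and $\mu\ge(1+\epsilon)n\ln2$.

**Case 3: part (a) with $d>\ln^3n$ and $k=\Omega(n)$.** A ball of radius $R$ has $V=\exp(O(\ln^2n))$ elements, and $p\le t2^{-d}$. Hence $pV\le2^{-(1-o(1))d}$. The probability that at least $\ell$ vectors of $A\setminus\{\mathbf x\}$ lie within distance $R$ of $\mathbf x$ is at most $(pV)^\ell$. So whp no $\mathbf x$ has more than $2n/d$ such vectors.

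Condition on these nearby vectors, and suppose there are $\ell=un/d$ of them, with $u\le2$. For each, choose a coordinate where it differs from $\mathbf x$. A cube through $\mathbf x$ that fixes all the chosen coordinates avoids all the nearby vectors. Such cubes form a fraction at least
$$\rho_\ell=\prod_{i<\ell}\Big(1-\frac d{n-i}\Big)\ge\max\{1-u,c_1\}$$
of the cubes through $\mathbf x$, for a constant $c_1>0$. The constant bound holds because the ratios $d/(n-i)$ stay bounded away from 1 and have sum at most 3.

If $\mathbf x$ is covered, $A$ must meet the outer parts of all these cubes. No vector lies in more than $NT^{-10}$ of the outer parts, and $Ne^{-t}=O(n)=o(T)$, so Lemma 3.3 applies. The expected number of covered vectors with $u\le2$ is therefore at most
$$\sum_\ell2^{n(1-u-(1+\epsilon)\rho_\ell+o(1))}\le2^{-\epsilon c_1n+o(n)}.$$

**Case 4: part (a) with $k=o(n)$.** We can generate $A$ by drawing a Poisson number of independent uniform vectors, with mean $\lambda2^n=2^kt$. By (2), this number is whp at most $m=\lfloor2^kt+2^{2k/3}\rfloor$. By monotonicity we may draw exactly $m$ vectors, and we regard them as the rows of a matrix.

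Expose a set $\Gamma$ of $\lfloor n/20\rfloor$ columns. Whp the following both hold.

* Any two rows differ in at least $|\Gamma|/3$ of these columns.
* For $j\le k/5$, every pattern on $j$ of these columns occurs in $(1\pm2^{-k/10})m2^{-j}$ rows.

Indeed, Chernoff's bound gives failure probabilities $m^2e^{-\Omega(n)}$ and $(2n)^k\exp(-\Omega(2^{3k/5}))$, which both tend to 0. Fix an outcome with both properties.

Given $\mathbf x$, choose a row $\mathbf a$ nearest to $\mathbf x$ on $\Gamma$, breaking ties by a fixed rule, and expose the rest of $\mathbf a$. Every other row differs from $\mathbf x$ in at least $|\Gamma|/6\ge n/130$ columns of $\Gamma$. In those other rows, write 1 for agreement with $\mathbf x$ and 0 for disagreement. The resulting matrix satisfies the assumptions of Lemma 3.4, uniformly in $\mathbf x$.

Let $r$ be the distance from $\mathbf x$ to $\mathbf a$, and put $v=rk/n$. Suppose $\mathbf x$ is covered. If $r=0$, then $S_I\ne\emptyset$ for every $k$-set $I$. If $r\ge1$, this holds for every $I$ containing a coordinate where $\mathbf x$ and $\mathbf a$ differ, and there are at least $(1-e^{-v})N$ such sets.

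A uniformly random $k$-set is inadmissible with probability $o(1)$, even when conditioned to contain a given coordinate. So only $o(\min\{1,v\}N)$ of the sets just counted are inadmissible. By Lemma 3.4, the conditional probability that $\mathbf x$ is covered is at most
$$\exp\big(-(1-o(1))(1-e^{-v})\mu\big)\tag{8}$$
for $r\ge1$, and at most $e^{-(1-o(1))\mu}$ for $r=0$.

We now sum over $\mathbf x$. In every outcome, at most $m\binom nr$ vectors $\mathbf x$ have a given value of $r$. Choose a small constant $v_0>0$ and a large constant $v_1$, depending on $\epsilon$.

* For $0<v\le v_0$, the bound (8) is at most $e^{-(1+\epsilon/2)rL}$, while $m\binom nr\le(mn)^r=e^{(1+o(1))rL}$. The sum over these $r$ is $o(1)$.
* For $r=0$ or $v_0<v<v_1$, the bound is $e^{-\Omega(n)}$. Since $r=O(n/k)=o(n)$, there are only $e^{o(n)}$ such vectors.
* For $v\ge v_1$, the bound (8) is at most $2^{-(1+\epsilon/2)n}$, and there are at most $2^n$ vectors.

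So the expected number of covered vectors tends to 0. □

**Proof of 2.1:** In parts 1 and 2 we have $\lambda\le(d\ln n+O(1))2^{-d}\to0$, so $p\to0$ and $\mu\sim Ne^{-t}$. In part 1 this gives $\mu\sim e^{-z}\mu_0$, and Theorem 4.2 applies. In part 2 we have $\mu\to e^{-z}$, and in part 3 we have $2^kNe^{-t}=e^{-z}$. Both then follow from Theorem 4.1. □

Finally we extend two-point concentration from one vector to all of them. Let $\kappa_0=0.7729\ldots$ be the positive solution of $H(\kappa)=\kappa$.

**Corollary 4.3** *Suppose $p\le p_0<1/2$ and $\ln(p2^n)/\ln\ln n\to\infty$.*

1. *There is an integer $k_0=k_0(n,p)$ such that whp $e(A)\le k_0$, while any given vector whp has similarity at least $k_0-1$.*
2. *If $p2^n\le2^{\kappa n}$ for a fixed $0<\kappa<\kappa_0$, then $k_0$ can be chosen so that whp every $\mathbf x\notin A$ has $s(\mathbf x,A)\in\{k_0-1,k_0\}$.*
3. *For each $\kappa\in(\kappa_0,1)$ there is a choice of $p$ with $p2^n=2^{(\kappa+o(1))n}$ for which whp $e(A)-P(A)\ge2$.*

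**Proof of 4.3:** Put $\theta_k=\lambda(2^{n-k}-1)/\ln\binom nk$, so that $\mu=N^{1-\theta_k}$. Fix $0<\delta<1/3$, and let $k_0$ be the largest $k\le n-1$ with $\theta_k>1-\delta$.

Since $\theta_k\to\infty$ for $k=O(\ln\ln n)$, we have $k_0/\ln\ln n\to\infty$. Since $\theta_k\le2^{n-k}/\ln n$, we have $n-k_0\to\infty$. At $k=k_0+1$ we get $\mu\ge N^\delta=n^{\omega(1)}$, whereas $\mu^*=n^{1+o(1)}$ by Lemma 3.5. So whp $e(A)\le k_0$, by Theorem 4.2.

Whenever $\min\{k,n-k\}\to\infty$ we have $\theta_{k-1}/\theta_k\to2$. So at $k=k_0-1$ we get $\mu\le N^{-1+3\delta}\to0$, which completes part 1.

For part 2, choose $\delta$ with $1-3\delta>\kappa/H(\kappa)$. From $\lambda2^{n-k_0}\ge1$ we get $k_0\le\kappa n+1$. The function $z/H(z)$ is increasing, so at $k=k_0-1$ we have $k/\log_2N\le\kappa/H(\kappa)+o(1)$. Hence $2^k\mu\to0$, and whp $P(A)\ge k_0-1$.

For part 3, take $k=\lfloor\kappa n\rfloor$ and choose $p$ with $\theta_k=1+\delta$, where $1+2\delta<\kappa/H(\kappa)$. Then $\mu\to0$, so whp $e(A)\ge k$. But $\theta_{k-1}\to2+2\delta$, so Theorem 4.1 gives $P(A)\le k-2$ whp. □

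We close with two remarks on Theorem 4.2. First, the cubes missing $A$ correspond to the clauses of a random $k$-CNF formula. The term $n\ln2$ in $\mu_0$ matches the threshold of $2^kn\ln2$ *independent* clauses found by Frieze and Wormald [FW05] for $k-\log_2n\to\infty$. The extra term $(n/k)\ln n$ comes from the neighbours of the data points, and it dominates when $k=o(\ln n)$.

Second, the constant $1/2$ cannot be raised. For fixed $p>1/2$, take at least $2^n/(n+1)^2$ vectors at pairwise distance more than 2. Independently, each lies outside $A$ and has all its neighbours in $A$ with probability $qp^n$, so whp $e(A)=n-1$. We have not determined the extent for $p\to1/2$, or for data sets of only polylogarithmic size.
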